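# Globally Optimal Rate Allocation in Gaussian Mismatched Multiterminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a total rate should be divided among remote encoders that compress noisy observations of one source, each according to its own local distortion measure. For a Gaussian source in Gaussian noise under quadratic distortion, Song, Rini, Kipnis and Goldsmith proposed a water-filling allocation, which is undefined for some budgets. We solve this non-convex problem for every number of encoders, all signal-to-noise ratios and every budget. Encoders become active in order of quality, at thresholds that we characterize. Between thresholds the optimum is unique up to relabeling identical encoders, and it is found from one scalar equation. An explicit inequality decides whether an encoder enters at zero rate or with a jump. We also determine exactly when water-filling is optimal, and show that its worst-case distortion ratio is two. Finally, for a uniform binary source with crossover probabilities in $(0,1/2)$, we give an allocation whose Hamming distortion is within a factor of the optimum that depends only on the smallest crossover probability.

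## I. Introduction

In the Chief Executive Officer (CEO) problem [1], several encoders describe noisy observations of a source to a decoder, and all the codes are designed for estimating that source. In the mismatched, or compress-and-estimate, problem of Kipnis, Rini and Goldsmith [2], each encoder instead uses a code that is optimal for reproducing its own observation. The resulting performance is described by the mismatched Distortion Rate Function (mDRF). The remaining design choice is the rate of each encoder.

Song, Rini, Kipnis and Goldsmith [3] posed the problem of minimizing the mDRF under a sum-rate constraint. Their main theorem gives a water-filling rule for the Gaussian model. It assumes that the budget is large enough and that a water level meeting the budget exists. As they observe, both assumptions can fail when the signal-to-noise ratios (SNRs) exceed one. The contribution of such an encoder is convex at low rates and concave at high rates. For the same reason, a stationary point need not be optimal, and we will see that the rule can be suboptimal even when both assumptions hold.

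This paper gives the global optimum of the Gaussian problem without either assumption. The main step is to parametrize stationary points by the contribution of the weakest active encoder, instead of by the water level. In this parameter the inverse distortion is convex. This leaves at most one candidate for each number of active encoders, and we show that consecutive candidates cross exactly once, in order.

We also revisit the binary model of [3]. The greedy allocation stated there can lose a factor exponential in the budget when there are many identical encoders. We replace it with an allocation that is optimal up to a factor depending only on the best observation channel. We do not determine the exact binary optimum.

Sec. II sets up the problem and Sec. III reviews earlier work. The Gaussian model is solved in Sec. IV, the binary model is treated in Sec. V, and Sec. VI concludes. Proofs are in the Appendix.

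## II. Problem Formulation

An iid source $X$ is observed by $L$ encoders through independent memoryless channels with outputs $Y_1,\dots,Y_L$. Encoder $l$ has rate $R_l$, and $\widehat Y_l$ is the output of the test channel that attains the distortion-rate function of $Y_l$ at this rate. The test channels act independently. Following [2], [3], the mDRF $D(\mathbf R)$ is the least expected distortion in estimating $X$ from $(\widehat Y_1,\dots,\widehat Y_L)$. We seek

$$
D^*(R)=\min\Big\{D(\mathbf R):\ R_l\ge0,\ \sum_{l=1}^L R_l\le R\Big\} \tag{1}
$$

and the allocations that attain it. An encoder is *active* if its rate is positive. The two models are those of [3].

- **Gaussian model.** Here $Y_l=\sqrt{\gamma_l}X+Z_l$, where $X,Z_1,\dots,Z_L$ are independent $\mathcal N(0,1)$ variables, and all distortions are quadratic. Encoders with zero SNR contribute nothing, so we take $\gamma_1\ge\dots\ge\gamma_L>0$.
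- **Binary model.** Here $Y_l=X\oplus Z_l$, with independent $X\sim\mathrm{Bern}(1/2)$ and $Z_l\sim\mathrm{Bern}(p_l)$, and all distortions are Hamming. We assume $0<p_1\le\dots\le p_L<1/2$.

**Notations:** The rates $R$ and $R_l$ are in bits. The binary entropy is $h$, with inverse $h^{-1}:[0,1]\to[0,1/2]$, and $x\star y=x(1-y)+(1-x)y$.

## III. Related Results

Rate allocation for the Gaussian CEO problem is studied in [4]. Later work on compress-and-estimate coding [5], [6] treats linear Gaussian measurements and compares the scheme with optimal coding. We know of no general solution of (1), although we could consult only the abstract of [6]. The closest results are the following.

- **Mismatched rate allocation.** The Gaussian rule of [3, Th. IV.2] solves the stationarity equation of each active encoder and keeps the larger of its two roots. Our function $w_l$ below is that root. The binary rule of [3, Th. V.2] gives one bit to each encoder in order of quality until the budget runs out. Theorem numbers refer to the arXiv version of [3].

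- **Allocation with S-shaped returns.** Maximizing a sum of convex-concave functions under a budget is NP-hard in general [7], and approximation methods are given in [8], [9]. We use two ideas from the allocation literature. One is that at most one active coordinate of an optimum lies where its return is strictly convex [7], [10]. The other is that a maximizer of the Lagrangian is optimal for the budget it spends [11]. These facts alone neither identify the active set nor limit the number of local optima on it. For that we use the specific form of the Gaussian mDRF.

## IV. Gaussian Source with Gaussian Noise and Quadratic Distortion

We work with the normalized rates $x_l=(2\ln2)R_l$ and the normalized budget $r=(2\ln 2)R$.

**Proposition IV.1** ([2], [3, Prop. IV.1]). *In the Gaussian model, $D(\mathbf R)=1/(1+F(\mathbf x))$, where*

$$
F(\mathbf x)=\sum_{l=1}^L f_l(x_l),\qquad f_l(x)=\frac{\gamma_l(e^x-1)}{e^x+\gamma_l}. \tag{2}
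$$

Put $a_l=1+\gamma_l$ and $\theta_l=(1-\gamma_l)/(1+\gamma_l)$. For $0<\lambda\le a_l/4$, define

$$
\tau_l(\lambda)=\sqrt{1-4\lambda/a_l},\qquad 
w_l(\lambda)=\ln\gamma_l+2\operatorname{artanh}\tau_l(\lambda).
$$

Thus $w_l(\lambda)$ is the larger real root of $f_l'(x)=\lambda$. For $1\le k\le L$ and $t\in[\theta_k,1)$, let $\lambda_k(t)=a_k(1-t^2)/4$ and

$$
\mathbf x^k(t)=\Big(w_1(\lambda_k(t)),\dots,w_{k-1}(\lambda_k(t)),\ \ln\gamma_k+2\operatorname{artanh}t,\ 0,\dots,0\Big). \tag{3}
$$

The first $k$ encoders all have marginal gain $\lambda_k(t)$. When $t<0$, encoder $k$ is at the smaller root.

Let $P_k(t)$ be the sum of the entries of (3), and let $m_k=\min_t P_k(t)$. We show in App. A that $0=m_1\le\dots\le m_L$, and that $P_k$ increases strictly to infinity after its last minimizer. For $r\ge m_k$, define the $k$th *candidate* and its value by

$$
\mathbf y^k(r)=\mathbf x^k(t),\qquad V_k(r)=F(\mathbf y^k(r)),
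$$

where $t$ is the largest solution of $P_k(t)=r$. Finally, set

$$
\eta_k=\sup_{x>0}\frac{f_k(x)}{x},\qquad A_k=\sum_{l<k}w_l(\eta_k),\qquad B_k=\sum_{l\le k}w_l(\eta_k).
$$

**Theorem IV.2.** *Let $\gamma_1\ge\dots\ge\gamma_L>0$. For each $2\le k\le L$ there is exactly one $T_k\ge m_k$ with $V_k(T_k)=V_{k-1}(T_k)$. Put $T_1=0$ and $T_{L+1}=\infty$.*

*(a) We have $A_k\le T_k\le B_k$, and $B_k\le A_{k+1}$ for $k<L$. Hence $T_k\le T_{k+1}$. Equality holds if and only if $\gamma_k=\gamma_{k+1}\le1$.*

*(b) If $T_k\le r\le T_{k+1}$, then (1) is solved by*

$$
R_l^*=\frac{y_l^k(r)}{2\ln2},\qquad D^*(R)=\frac1{1+V_k(r)}.
$$

*If $T_k<r<T_{k+1}$, its active encoders are exactly $1,\dots,k$, and it is the only optimum up to permutations of encoders with equal SNR.*

*(c) Let $k\ge2$, and exclude the case $k=2$, $\gamma_1=\gamma_2>1$. The entry rate $y_k^k(T_k)$ is zero if and only if either $\gamma_k\le1$, or $\gamma_k>1$ and*

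$$
\frac{\gamma_k-1}{\gamma_k+1}\sum_{l<k}\Big(1-\frac{4\gamma_k}{a_ka_l}\Big)^{-1/2}\le1. \tag{4}
$$

*When the entry rate is zero, $T_k=\sum_{l<k}w_l(\gamma_k/a_k)$. In the excluded case, $T_2=2\ln\gamma_1$, and every division of this budget between encoders 1 and 2 is optimal.*

*Proof:* See App. A. ∎

By (a), there is no need to compute the thresholds in order to allocate a given budget. If $k$ is the largest index with $A_k\le r$, then the better of $\mathbf y^{k-1}(r)$ and $\mathbf y^k(r)$, among those defined, is optimal. Each is found by scalar bisection.

Condition (4) holds for $k=2$ whenever $\gamma_1>\gamma_2>1$. It follows that, for all $L\ge2$ and all SNRs, using only the best encoder is optimal exactly when $r\le w_1(\gamma_2/a_2)$. For $k\ge3$, condition (4) fails whenever $\gamma_k\ge k/(k-2)$, and the optimal allocation then jumps at $T_k$.

If $\gamma_k>1$ and the entry rate is zero, then just above $T_k$ the optimum has $0<x_k<\ln\gamma_k$. The smaller root, which [3] discards, is therefore needed.

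We next compare the optimum with the rule of [3]. Let $\beta_l=\max_{x\ge0}f_l'(x)$. This equals $\gamma_l/a_l$ if $\gamma_l\le1$, and $a_l/4$ otherwise. In our notation, *water-filling* at level $\lambda$ sets $x_l=w_l(\lambda)$ if $\lambda\le\beta_l$, and $x_l=0$ otherwise. The multiplier used in [3] is $\nu=2\lambda$.

**Theorem IV.3.** *Suppose that water-filling at level $\lambda$ spends the normalized budget $r>0$. Let $D_{\rm wf}$ be its distortion, and let $k$ be the number of indices with $\lambda\le\beta_l$.*

*(a) Water-filling is optimal if and only if $r\ge T_k$. This always holds when $k\le2$ or $\gamma_k\le1$. For $L\ge3$ identical encoders with SNR $\gamma>1$, it fails throughout the nonempty interval $L\ln\gamma\le r<T_L$.*

*(b) We have $D_{\rm wf}<2D^*(R)$, and no smaller constant is valid for all $L$ and all SNRs.*

*Proof:* See App. B. ∎

For example, take $L=3$, $\gamma_1=\gamma_2=\gamma_3=4$ and $R=3$. The hypotheses of [3, Th. IV.2] hold with $\nu=5/2$, and water-filling gives the rates $(1,1,1)$ and distortion $2/11$. The rates $(3/2,3/2,0)$ give the smaller distortion $3/17$.

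## V. Binary Source with Bit-Flipping Noise under Hamming Distortion

Rates above one bit are useless in this model, so we take $0\le R_l\le1$ and $0<R<L$.

**Proposition V.1** ([2], [3, Sec. V]). *In the binary model, $D(\mathbf R)$ is the minimum probability of error in guessing $X$ from the outputs of independent binary symmetric channels with crossover probabilities $q_l=p_l\star h^{-1}(1-R_l)$.*

The greedy rule of [3, Th. V.2] already fails for three encoders. Let $p_1=p_2=p_3=1/4$ and $R=9/4$. The greedy rates are $(1,1,1/4)$, for which majority decoding is optimal. Since $h(0.2)<3/4$, we have $q_3>0.35$, and the distortion is $1/16+3q_3/8>0.193$. With the rates $(3/4,3/4,3/4)$, the inequality $h(0.05)>1/4$ gives a common crossover probability $q<0.275$. The distortion is then $3q^2-2q^3<0.186$.

Our replacement is built from the Bhattacharyya exponents

$$
b_l(x)=-\tfrac12\ln\Big(1-(1-2p_l)^2\big(1-2h^{-1}(1-x)\big)^2\Big),\qquad J(\mathbf R)=\sum_{l=1}^L b_l(R_l).
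$$

Let $\zeta_l=\sup_{0<x\le1}b_l(x)/x$. For $0<\mu\le\zeta_l$, let $v_l(\mu)$ be the largest root of $b_l'(x)=\mu$ in $[0,1)$. For $\mu>\zeta_l$, put $v_l(\mu)=0$. Take the largest $\mu$ with $\sum_l v_l(\mu)\ge R$, and assign successively

$$
\widetilde R_l=\min\Big\{v_l(\mu),\ R-\sum_{j<l}\widetilde R_j\Big\}. \tag{5}
$$

**Theorem V.2.** *Let $0<p_1\le\dots\le p_L<1/2$ and $0<R<L$.*

*(a) The allocation (5) is well defined. There is a constant $K$, depending only on $p_1$, such that, with $\widetilde J=J(\widetilde{\mathbf R})$,*

$$
\frac1K\,\frac{e^{-\widetilde J}}{\sqrt{1+\widetilde J}}\ \le\ D^*(R)\ \le\ D(\widetilde{\mathbf R})\ \le\ K\,\frac{e^{-\widetilde J}}{\sqrt{1+\widetilde J}}.
$$

*(b) Suppose that all $p_l$ equal $p$. There are $\varepsilon>0$ and $R_0$, depending only on $p$, such that the greedy allocation has distortion at least $e^{\varepsilon R}D^*(R)$ whenever $R\ge R_0$ and $L\ge2R$.*

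*Proof:* See App. C. ∎

## VI. Conclusions

For the Gaussian model, we have determined the optimal mismatched rate allocation at every budget. The active set grows through the encoders in order of SNR. The weakest active encoder may operate below the inflection point of its contribution, and a new encoder may enter with a jump. Water-filling can be suboptimal where it is defined, but loses less than a factor of two. For the uniform binary model, we have determined the optimal distortion up to a factor depending only on the best channel. The exact binary allocation remains open.

## Appendix

### A. Proof of Theorem IV.2

With $s=\tanh\big((x-\ln\gamma_l)/2\big)$, equation (2) gives

$$
f_l(x)=\frac{\gamma_l-1+a_ls}{2},\qquad f_l'(x)=\frac{a_l(1-s^2)}4,\qquad f_l''(x)=-s\,f_l'(x). \tag{6}
$$

The rate $x=0$ corresponds to $s=\theta_l$. For $l<k$ we have $\tau_l(\lambda_k(t))\ge|t|$ and $\gamma_l\ge\gamma_k$. Hence $x^k_l(t)\ge x^k_k(t)\ge0$, and (3) is a valid allocation. We call $k=2$, $\gamma_1=\gamma_2>1$ the *flat case*.

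**Step 1: The shape of each curve.** Let $Q_k(t)=F(\mathbf x^k(t))$. By (6),

$$
Q_k(t)=\frac12\sum_{l\le k}(\gamma_l-1)+\frac{a_kt}{2}+\frac12\sum_{l<k}\sqrt{a_l(a_l-a_k)+a_la_kt^2},
$$

which is convex in $t$. Both $P_k$ and $Q_k$ are continuous and piecewise $C^1$. The first $k$ encoders share the marginal gain $\lambda_k(t)$, so for $t\ne0$,

$$
\lambda_k(t)P_k'(t)=Q_k'(t)=\frac{a_k}2H_k(t),\qquad 
H_k(t)=1+\sum_{l<k}\frac{t}{\tau_l(\lambda_k(t))}. \tag{7}
$$

The $l$th summand is $t/\sqrt{1-c+ct^2}$ with $c=a_k/a_l\le1$. It is strictly increasing if $c<1$, and equals the sign of $t$ if $c=1$. Thus $H_k>0$ for $t>0$. For $t<0$, the function $H_k$ is strictly increasing unless $\gamma_1=\dots=\gamma_k$, in which case it equals $2-k$.

Consequently there is a point $u_k\in[\theta_k,\max(\theta_k,0)]$ such that

$$
H_k\le0\ \text{ on }(\theta_k,u_k),\qquad H_k>0\ \text{ on }(u_k,1)\setminus\{0\}. \tag{8}
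$$

The first inequality is strict outside the flat case. In the flat case $u_2=0$, and on $[\theta_2,0]$ we have $P_2=2\ln\gamma_1$ and $Q_2=\gamma_1-1$. Also $u_1=\theta_1$, so $m_1=0$.

It follows that $m_k=P_k(u_k)$, and that $P_k$ is a strictly increasing map of $[u_k,1)$ onto $[m_k,\infty)$. The candidates $\mathbf y^k(r)$ are exactly the points $\mathbf x^k(t)$ with $t\ge u_k$. Let $\Lambda_k(r)$ be the value of $\lambda_k(t)$ at $\mathbf y^k(r)$. It is continuous in $r$. Integrating (7) and changing variables gives $V_k'=\Lambda_k$.

**Step 2: Every optimum has the value of a candidate.** The case $r=0$ is trivial, so let $r>0$. An optimum $\mathbf x$ exists by compactness, and it spends the whole budget because each $f_l$ is strictly increasing.

For $x\ge0$, the derivative

$$
f_l'(x)=e^x\cdot\frac{\gamma_l}{e^x+\gamma_l}\cdot\frac{1+\gamma_l}{e^x+\gamma_l}
$$

is strictly increasing in $\gamma_l$. If $\gamma_i>\gamma_j$ and $x_i<x_j$, exchanging the two rates would therefore increase $F$. After permuting encoders with equal SNR, we may assume that $x_1\ge\dots\ge x_k>0$ and that the other rates vanish.

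Stationarity gives $f_l'(x_l)=\lambda$ for all $l\le k$ and some $\lambda>0$. Write $\tau_l=\tau_l(\lambda)$ and $s_l=\tanh((x_l-\ln\gamma_l)/2)$. Then $s_l=\pm\tau_l$ and $\tau_1\ge\dots\ge\tau_k$. By (6), the second-order necessary condition is

$$
\sum_{l\le k}s_l\xi_l^2\ge0\quad\text{whenever}\quad\sum_{l\le k}\xi_l=0. \tag{9}
$$

In particular, $s_l+s_k\ge0$ for $l<k$. If such an $s_l$ were negative, then

$$
\tau_k\ge s_k\ge-s_l=\tau_l\ge\tau_k.
$$

This forces $\gamma_l=\gamma_k$ and $s_k>s_l$, contradicting $x_l\ge x_k$. Hence $s_l=\tau_l$ for all $l<k$, and $\mathbf x=\mathbf x^k(t)$ with $t=s_k>\theta_k$.

Suppose that $t<u_k$. Then $k\ge2$, $t<0$, and all the $\tau_l$ are positive. Put $\Sigma=\sum_{l<k}1/\tau_l$, and apply (9) with $\xi_l=-1/\tau_l$ for $l<k$ and $\xi_k=\Sigma$. This gives

$$
0\le\Sigma+t\Sigma^2=\Sigma\, H_k(t),
$$

which by Step 1 is possible only in the flat case.

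Thus $\mathbf x=\mathbf y^k(r)$, except possibly in the flat case with $r=2\ln\gamma_1$. In that case we still have $F(\mathbf x)=V_2(r)$.

**Step 3: Consecutive candidates cross once.** Let $j<k$, and set all entries of $\mathbf x^k(t)$ after the $j$th to zero. The result is $\mathbf x^j(s)$, where

$$
s=\tau_j(\lambda_k(t))\ge\max(\theta_j,0)\ge u_j. \tag{10}
$$

Here $s\ge\theta_j$ because the $j$th entry is nonnegative. So this truncation is the $j$th candidate for the budget it spends. In particular, $m_j\le m_k$.

Take $j=k-1$ and $t>\theta_k$. The truncation spends strictly less than $P_k(t)$, so the parameter of $\mathbf y^{k-1}(P_k(t))$ exceeds $s\ge0$. Since $\lambda_{k-1}$ is strictly decreasing on $[0,1)$,

$$
\Lambda_{k-1}(P_k(t))<\lambda_{k-1}(s)=\lambda_k(t). \tag{11}
$$

Now define $G_k(t)=Q_k(t)-V_{k-1}(P_k(t))$. At $t=\theta_k$ the truncation changes nothing, so $G_k(\theta_k)=0$. As $t\to1$, we have $Q_k(t)\to\sum_{l\le k}\gamma_l$, whereas $V_{k-1}<\sum_{l<k}\gamma_l$. Hence $G_k$ is eventually positive. For $t>\theta_k$ with $t\neq0$, the derivative

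$$
G_k'(t)=\big[\lambda_k(t)-\Lambda_{k-1}(P_k(t))\big]P_k'(t)
$$

has the sign of $H_k(t)$, by (7) and (11).

By (8), $G_k(u_k)\le0$ and $G_k$ is strictly increasing on $[u_k,1)$. It therefore has exactly one zero $t_k$ in this interval. With $T_k=P_k(t_k)$, we obtain

$$
\operatorname{sign}\big(V_k(r)-V_{k-1}(r)\big)=\operatorname{sign}(r-T_k),\qquad r\ge m_k. \tag{12}
$$

**Step 4: The crossings are ordered.** We have $\eta_1\ge\dots\ge\eta_L>0$. Consider maximizing $f_l(x)-\lambda x$ over $x\ge0$.

If $\lambda\ge\eta_l$, then $x=0$ is a maximizer. If $0<\lambda<\eta_l$, the maximum is positive, so it is attained at an interior point. By (6), that point is $w_l(\lambda)$. By continuity, $w_l(\eta_l)\ge0$ is also a maximizer when $\lambda=\eta_l$.

Let $k\ge2$. The vector

$$
\big(w_1(\eta_k),\dots,w_k(\eta_k),0,\dots,0\big)
$$

equals $\mathbf x^k(\tau_k(\eta_k))$. Its parameter is at least $\max(\theta_k,0)$, so it is $\mathbf y^k(B_k)$. By (10), its truncation is $\mathbf y^{k-1}(A_k)$. Both vectors maximize the Lagrangian $F(\mathbf x)-\eta_k\sum_l x_l$ over all nonnegative $\mathbf x$. Each is therefore globally optimal for its own budget.

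By (12), optimality of the first vector gives $T_k\le B_k$. Optimality of the second rules out $T_k<A_k$. Since each $w_l$ is decreasing, $B_k\le A_{k+1}$. These inequalities also hold for $k=1$, where $A_1=T_1=0$.

It remains to decide when $T_k=T_{k+1}$. If $\gamma_k\le1$, then $f_k$ is concave on $[0,\infty)$, so $\eta_k=\gamma_k/a_k$ and $w_k(\eta_k)=0$. The same holds for $k+1$. Thus $T_k=B_k$ and $T_{k+1}=A_{k+1}$, and these are equal exactly when $\gamma_k=\gamma_{k+1}$.

If $\gamma_k>1$, then $w_k(\eta_k)\ge\ln\gamma_k>0$, and we claim that $T_k<B_k$. This is clear for $k=1$. For $k\ge2$, (11) gives $\Lambda_{k-1}(B_k)<\eta_k$. The first entry of $\mathbf y^{k-1}(B_k)$ is positive and has marginal gain different from $\eta_k$, so this vector does not maximize the Lagrangian. Hence $V_{k-1}(B_k)<V_k(B_k)$, and (12) proves the claim. This establishes (a).

**Step 5: Optimality and uniqueness.** Let $T_k\le r\le T_{k+1}$. Because $m_1\le\dots\le m_L$, the candidates defined at $r$ have indices $1,\dots,n$ for some $n\ge k$. By (a) and (12),

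$$
V_1(r)\le\dots\le V_k(r)\ge\dots\ge V_n(r).
$$

Step 2 now shows that $\mathbf y^k(r)$ is optimal.

If $T_k<r<T_{k+1}$, all these inequalities are strict. The exception in Step 2 cannot occur at such an $r$. Indeed, in the flat case $G_2$ vanishes on $[\theta_2,0]$, so $t_2=0$ and $2\ln\gamma_1=T_2$ is a threshold. Uniqueness follows. The parameter of $\mathbf y^k(r)$ exceeds $\theta_k$, so exactly its first $k$ entries are positive. This proves (b).

**Step 6: Entry rates.** The entry rate is zero exactly when $t_k=\theta_k$. By Step 3, this is equivalent to $u_k=\theta_k$, and then

$$
T_k=P_k(\theta_k)=\sum_{l<k}w_l(\gamma_k/a_k).
$$

If $\gamma_k\le1$, then $\theta_k\ge0$ and $u_k=\theta_k$. If $\gamma_k>1$ and we are outside the flat case, Step 1 shows that $u_k=\theta_k$ if and only if $H_k(\theta_k)\ge0$. Substituting $\lambda_k(\theta_k)=\gamma_k/a_k$ in (7) turns this inequality into (4).

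In the flat case, the points $\mathbf x^2(t)$ with $t\in[\theta_2,0]$ give all divisions of $2\ln\gamma_1$ between the first two encoders, up to order. They all have the optimal value $V_2(T_2)$. This proves (c). ∎

### B. Proof of Theorem IV.3

**Part (a).** The $\beta_l$ are nonincreasing, so the water-filling vector is $\mathbf x=\mathbf x^k(\tau_k(\lambda))$. Its parameter is at least $\max(\theta_k,0)$, and hence $\mathbf x=\mathbf y^k(r)$.

If $k<L$, then $\lambda>\beta_{k+1}\ge\eta_{k+1}$, which gives $r<A_{k+1}\le T_{k+1}$. By Theorem IV.2(b), $\mathbf x$ is optimal if $r\ge T_k$. By (12), it is not optimal if $r<T_k$.

When $k\le2$ or $\gamma_k\le1$, we have $T_k=m_k\le r$. This is immediate for $k=1$. For $k\ge2$ it follows from $t_k=u_k$, which holds when the entry rate is zero and also in the flat case.

For $L\ge3$ identical encoders with $\gamma>1$, we have $u_L=0$ and $G_L(0)<0$. Hence $T_L>m_L=L\ln\gamma$. Water-filling is defined, with $k=L$, for every $r\ge L\ln\gamma$.

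**Part (b).** We may assume that $r<T_k$. An optimum is then $\mathbf y=\mathbf y^j(r)$ for some $j<k$. By (10), its parameter is at least the nonnegative parameter of the truncation of $\mathbf x$. The entries of $\mathbf x^j(t)$ are nondecreasing for $t\ge0$. Thus $y_l\ge x_l$ for $l\le j$, while $y_l=0$ for $l>j$.

Put $\mu=\min(1,\lambda)$. We claim that

$$
f_l(y_l)\le2f_l(x_l)+\mu(y_l-x_l),\qquad l\le k. \tag{13}
$$

First let $l\le j$. On $[x_l,\infty)$ we have $f_l'\le\lambda$. By (6), $2f_l(x_l)\ge\gamma_l-1$. So wherever $f_l>2f_l(x_l)$, we also have

$$
f_l'=\frac{(1+f_l)(\gamma_l-f_l)}{a_l}<1.
$$

The positive part of $f_l-2f_l(x_l)$ therefore vanishes at $x_l$ and has slope at most $\mu$ afterwards. This gives (13).

Now let $j<l\le k$. Since $f_l'$ is unimodal, it is at least $\min(f_l'(0),\lambda)$ on $[0,x_l]$. If $\gamma_l\le1$, then $f_l'(0)\ge\lambda$. If $\gamma_l>1$, then $f_l'(0)>1/2$. In both cases $2f_l(x_l)\ge\mu x_l$, which is (13).

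Summing (13) gives $F(\mathbf y)\le2F(\mathbf x)$, so

$$
\frac{D_{\rm wf}}{D^*(R)}=\frac{1+F(\mathbf y)}{1+F(\mathbf x)}<2.
$$

For sharpness, take $L\ge3$ identical encoders with $\gamma>1$, and let $r=L\ln\gamma$. Water-filling gives $F=L(\gamma-1)/2$. Dividing the budget equally among $L-1$ encoders gives each of them $e^{x_l}=\gamma^{L/(L-1)}$, so that $F/\gamma\to L-1$ as $\gamma\to\infty$. The ratio of the two distortions tends to $2(L-1)/L$, which approaches $2$ as $L$ grows. ∎

### C. Proof of Theorem V.2

In this proof, $\asymp$ denotes equality up to positive factors bounded above and below in terms of $p_1$ alone. Put $\Psi(z)=e^{-z}/\sqrt{1+z}$.

**Step 1: The distortion of any allocation.** We show that

$$
D(\mathbf R)\asymp\Psi(J(\mathbf R)), \tag{14}
$$

by the standard combination of a change of measure and a normal approximation, as in [12].

Let $c_l=\frac12\ln\frac{1-q_l}{q_l}$ and $c=\frac12\ln\frac{1-p_1}{p_1}$. Then $0\le c_l\le c$ and $b_l(R_l)=\ln\cosh c_l$. Let $S=\sum_l\epsilon_lc_l$, where the $\epsilon_l$ are independent uniform signs. Its variance satisfies $\sigma^2=\sum_lc_l^2\asymp J$, where $J=J(\mathbf R)$.

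Let $\pi_0$ and $\pi_1$ be the laws of the channel outputs given $X=0$ and $X=1$. At every output, $\sqrt{\pi_0\pi_1}=2^{-L}e^{-J}$, and $\frac12\ln(\pi_0/\pi_1)$ is the corresponding signed sum of the $c_l$. Therefore

$$
D(\mathbf R)=\tfrac12\sum\min(\pi_0,\pi_1)=\tfrac12e^{-J}\,\mathbb E\,e^{-|S|}.
$$

It suffices to prove that $\mathbb E e^{-|S|}\asymp1/(1+\sigma)$. This is trivial for $\sigma=0$.

For a sum of independent centered variables with total variance $\sigma^2>0$, the Berry–Esseen inequality bounds the Kolmogorov distance to $\mathcal N(0,\sigma^2)$ by the sum of the third absolute moments divided by $\sigma^3$ [13]. Here $\sum_l c_l^3\le c\sigma^2$. So, with $N$ standard normal,

$$
\big|\Pr(|S|\le z)-\Pr(\sigma|N|\le z)\big|\le2c/\sigma.
$$

Since $\Pr(\sigma|N|\le z)\le z/\sigma$, we obtain the upper bound

$$
\mathbb E e^{-|S|}=\int_0^\infty e^{-z}\Pr(|S|\le z)\,dz\le\min\{1,(1+2c)/\sigma\}.
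$$

If $\sigma\ge8c$, then $\Pr(\sigma|N|\le8c)\ge3c/\sigma$, because the normal density exceeds $0.24$ on $[-1,1]$. Hence $\mathbb Ee^{-|S|}\ge ce^{-8c}/\sigma$. If $\sigma<8c$, Jensen's inequality gives $\mathbb Ee^{-|S|}\ge e^{-\sigma}\ge e^{-8c}$. This proves (14).

**Step 2: The shape of $b_l$.** Put $\rho=1-2p_l$ and $\delta=1-2h^{-1}(1-x)$. Then $dx/d\delta=\operatorname{artanh}(\delta)/\ln2$, so $b_l'(x)=\rho^2\ln 2/\psi(\delta)$, where

$$
\psi(\delta)=(1-\rho^2\delta^2)\frac{\operatorname{artanh}\delta}{\delta}=1+\sum_{n\ge1}\alpha_n\delta^{2n},\qquad \alpha_n=\frac1{2n+1}-\frac{\rho^2}{2n-1}.
$$

The sign of $\alpha_n$ is that of $\frac{2n-1}{2n+1}-\rho^2$. This quantity increases with $n$ and is eventually positive. Let $n_0$ be the first index with $\alpha_{n_0}\ge0$. Then

$$
\delta^{1-2n_0}\psi'(\delta)=\sum_{n\ge1}2n\alpha_n\delta^{2(n-n_0)}
$$

is strictly increasing on $(0,1)$. Also $\psi(\delta)\to\infty$ as $\delta\to1$. Thus $b_l'$ is either strictly decreasing, or strictly increasing and then strictly decreasing, and it tends to zero as $x\to1$.

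Since $\zeta_l\le\max b_l'$, the function $v_l$ is well defined, continuous and decreasing on $(0,\zeta_l]$, with $v_l(0+)=1$. The argument of Step 4 of App. A shows that $v_l(\mu)$ maximizes $b_l(x)-\mu x$ on $[0,1]$ for every $\mu>0$. When $\mu=\zeta_l$, the point $x=0$ is also a maximizer.

**Step 3: Part (a).** The sum $\sum_lv_l(\mu)$ is nonincreasing and left-continuous. It tends to $L$ as $\mu\to0$ and vanishes for large $\mu$. Hence the level $\mu$ in (5) exists, and $\sum_l\widetilde R_l=R$. Taking the right limit at this level gives

$$
\sum_{l:\,\zeta_l>\mu}v_l(\mu)\le R.
$$

Since $\zeta_1\ge\dots\ge\zeta_L$, every encoder with $\zeta_l\neq\mu$ receives $v_l(\mu)$. Among those with $\zeta_l=\mu$, all but at most one receive $0$ or $v_l(\mu)$. So every $\widetilde R_l$ maximizes $b_l(x)-\mu x$, with at most one exception. For that encoder the maximum is zero, and the shortfall is

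$$
\mu\widetilde R_l-b_l(\widetilde R_l)\le\mu v_l(\mu)=b_l(v_l(\mu))\le b_1(1).
$$

Every feasible $\mathbf R$ therefore satisfies

$$
J(\mathbf R)\le\mu R+\sum_l\max_{0\le x\le1}\big(b_l(x)-\mu x\big)\le\widetilde J+b_1(1).
$$

The function $\Psi$ is decreasing, and $\Psi(z+\Delta)\ge e^{-3\Delta/2}\Psi(z)$ for $z,\Delta\ge0$. Together with (14), this proves (a).

**Step 4: Part (b).** Write $b$ for the common function $b_l$. The greedy allocation has $J\le(R+1)b(1)$.

Since $b(1)>0$ and $b'(x)\to0$ as $x\to1$, there is an $x_0\in[1/2,1)$ with $b(x_0)/x_0>b(1)$. Give the rate $x_0$ to $\lfloor R/x_0\rfloor\le2R\le L$ encoders. This allocation is feasible and has $J\ge R\,b(x_0)/x_0-b(1)$. Its value of $J$ exceeds the greedy value by at least

$$
R\Big(\frac{b(x_0)}{x_0}-b(1)\Big)-2b(1).
$$

Since $\Psi(z)/\Psi(z+\Delta)\ge e^{\Delta}$ for $\Delta\ge0$, part (b) follows from (14) with $\varepsilon=\frac12\big(b(x_0)/x_0-b(1)\big)$ and $R_0$ large enough. ∎
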